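\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\mom}{\mathsf m}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Var}{Var}

\title{Blind convolutional spike sorting from the refractory period\\[4pt]
\large Algorithm, optimal rate and a threshold at one neuron per electrode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
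\maketitle

\begin{abstract}
Spike sorting assigns the action potentials seen on $E$ electrodes to the $N$ neurons that emitted them. Convolutional methods separate synchronous spikes once their shapes are known, but the guarantees for learning these shapes ask for neurons that are independent or seldom fire together. We show that the refractory period can replace such assumptions. When the convolution operator is well conditioned, which requires $N\le E$, a one-pass algorithm without initialization finds $N$ and all the shapes in polynomial time. At any noise level $\sigma$, its error after $T$ time steps is of order $(1+\sigma)^4/\sqrt T$, up to logarithms, and this rate is optimal for $\sigma\ge2$. The spike trains may be deterministic, dense and synchronized, provided that refractoriness is the only local homogeneous quadratic constraint they obey. The bound depends only logarithmically on the size of the array, and the shapes may drift. We then prove that $N\le E$ is a threshold. With one more neuron, and for almost all shapes, the recording length needed in the worst case jumps from $\sigma^8$ to $\sigma^{\Omega(N)}$.
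\end{abstract}

\section{Introduction}

An extracellular electrode records the sum of the action potentials, or spikes, of several neurons. Undoing this sum is called \emph{spike sorting}. There are two unknowns: the shape that each neuron leaves on the electrodes, and the times at which it fires. Clustering methods \cite{lewicki} cut the signal into pieces that are supposed to contain one spike each. They therefore lose the synchronous spikes, which are central to the study of the neural code \cite{albert}. Convolutional models \cite{ekanadham} keep them, as additive superpositions.

Dragoni, Flamary, Lounici and Reynaud-Bouret \cite{dflr} proved that, for known and weakly correlated shapes, the Lasso recovers the spike times in such a model and can be computed in quasi-linear time. They take the shapes from a preliminary classical sorting. They leave open the joint estimation of shapes and activations, and the online update of the shapes.

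The difficulty is that the available guarantees for learning shapes largely exclude synchronization. Cumulant methods \cite{shalvi,gvx} need independent sources. The analyses of sparse blind deconvolution in \cite{kuo,sun} concern one filter driven by independent activations. Dictionary learning tolerates dependence when coefficients are seldom active together \cite{bks}, and its adaptation to spike sorting \cite{song} is meant for few simultaneous spikes. An experimenter who wants to measure the dependence between neurons would thus have to assume that it is weak.

In this paper we rely on a physiological fact instead: a neuron cannot fire twice in immediate succession. Practitioners use it to check a sorting afterwards \cite{hill}. We show that it determines the shapes. It forces the noiseless signal to satisfy quadratic equations, whatever the interactions between neurons. These equations can be estimated at any noise level, and the shapes are the common eigenvectors of their infinitesimal symmetries. The resulting algorithm (Theorem~\ref{thm:upper}) needs no independence, stationarity, isolated spikes, small coherence or initial guess. It applies to multielectrode arrays (MEA) even when the overlaps between neurons percolate. It also yields the spike times when the noise is small, and the cross-correlograms at any noise level.

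The method needs at least as many electrodes as neurons. Our second result (Theorem~\ref{thm:lower}) shows that this restriction belongs to the problem. As soon as $N>E$, rare volleys of overlapping spikes can imitate a change of shape in all moments up to an order proportional to $N$. No estimator then has a polynomial sample complexity. This contrasts with independent sources, for which mixtures with more sources than sensors can be learned from cumulants of fixed order \cite{gvx}.

\section{Physical model \& Assumptions}

\subsection{Convolutional model}

A \emph{sample} is a pair $s=(e,t)$ made of an electrode and a time $t\in\Z$. A \emph{position} is a pair $j=(n,t)$ made of a neuron and a time. Neuron $n$ has a shape $w_n=(w_{n,e}(\tau))_{e,\tau}$, which vanishes unless $0\le\tau<\ell$, and we put $W=(w_1,\dots,w_N)$. The \emph{atom} $h_{n,t}$ is $w_n$ delayed by $t$, and $H$ is the operator whose columns are the atoms. We observe, at times $1,\dots,T$,
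\begin{equation}\label{eq:model}
y=x+b+\xi,\qquad x=Ha=\sum_j a_jh_j .
\end{equation}
The noise $\xi$ has independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma$ known. The activations $a$ and the model error $b$ are deterministic, with $|a_j|\le1$ and $|b_s|\le\nu$. Random $a$ and $b$, independent of $\xi$, are covered by conditioning. The model of \cite{dflr} has $b=0$.

Electrodes and neurons are located in the plane, and only the locations of the electrodes are known. We take the detection range as the unit of length, so that $w_{n,e}=0$ when $n$ and $e$ are more than $1$ apart. Every unit disc contains at most $\Delta$ electrodes and at most $\Delta$ neurons. With $\Delta=\max(N,E)$ this is no restriction. The distance between two samples or positions is the larger of their spatial and temporal distances.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\delta_s,\delta_j$ for coordinate vectors. Shapes can only be found up to order, scale and time origin. So $\err(\hat W,W)$ is infinite unless $\hat W$ consists of $N$ shapes, and otherwise it is the minimum of
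\[
\max_n\Big|\hat w_n\pm\frac{h_{n,t_n}}{|h_{n,t_n}|}\Big|
\]
over the labellings of $\hat W$, the signs and the times $t_n$.

\subsection{Assumptions on neurons and shapes}

\begin{assumption}[Refractory period]\label{as:ref}
There are unknown integers $r_n\in[1,r]$ such that $a_{n,t}\,a_{n,t'}=0$ whenever $0<|t-t'|\le r_n$.
\end{assumption}

The choice made in \cite{dflr} is $r_n=\ell$, but $r_n=1$ is enough here. We call such pairs of positions \emph{forbidden}. All other pairs, including $(j,j)$, are \emph{allowed}. For a matrix $M$ indexed by positions, $M^\circ$ denotes $M$ with its forbidden entries set to zero.

\begin{assumption}[Conditioning]\label{as:cond}
There is $\kappa>0$ such that $\kappa|v|\le|Hv|\le|v|$ for all square summable $v$.
\end{assumption}

Equivalently, the $E\times N$ transfer matrix has $N$ singular values in $[\kappa,1]$ at every frequency. This forces $N\le E$, but two atoms may be strongly correlated. Conversely, if $N\le E$, almost every $W\in\mathbb R^{NE\ell}$ satisfies the assumption for some $\kappa$ after rescaling. Indeed, a maximal minor of the transfer matrix generically has no common root with its reciprocal polynomial, hence no root on the unit circle.

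Finally, the activity must be varied enough: two neurons that always fire together with proportional amplitudes cannot be told from a single one. Put
\begin{equation}\label{eq:L}
K=\lceil\kappa^{-2}\log T\rceil,\qquad L=2K\ell+r .
\end{equation}
Let $I_e$ and $I_e'$ be the sets of samples within distance $L$ and $3L$ of $(e,0)$, and $J_e$ the set of positions within distance $2L$ of it. We denote by $a^t,x^t,y^t$ the sequences seen from time $t$, so that $a^t_{n,\tau}=a_{n,t+\tau}$, and by $\avg$ the average over $3L<t\le T-3L$.

\begin{assumption}[Excitation]\label{as:exc}
There is $\gamma\in(0,1]$ such that, for every $e$, every vector $v$ and every symmetric matrix $M=M^\circ$ supported on $J_e$,
\[
\avg\,(v^\top a^t)^2\ge\gamma^2|v|^2,\qquad
\avg\,\big((a^t)^\top Ma^t\big)^2\ge\gamma^2|M|^2 .
\]
\end{assumption}

This is a property of the realized spike trains. It requires each allowed coincidence to occur from time to time, and does not require coincidences to be rare. Proposition~\ref{prop:exc} gives a simple sufficient condition.

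\section{Refractory algorithm}

\subsection{Equations and symmetries of the signal}\label{sec:sym}

In this subsection, time runs over a cycle $\Z_P$ with $P>4r$. Let
\[
G=H^\top H,\qquad U=HG^{-1},\qquad \Pi=HU^\top ,
\]
so that $U^\top H=I$ and $\Pi$ is the orthogonal projector on the range of $H$. A noiseless signal satisfies the linear equations $\Pi x=x$. By Assumption~\ref{as:ref}, it also satisfies $x^\top Fx=0$ for every $F$ in
\[
\cQ=\{UMU^\top:\ M\text{ symmetric},\ M^\circ=0\}.
\]
We look for the linear vector fields $X=HZU^\top$ that preserve these equations, in the sense that $X^\top F+FX\in\cQ$ for all $F\in\cQ$. This amounts to asking that
\[
\Gamma_Z(M):=(Z^\top M+MZ)^\circ
\]
vanish at $B_{ij}=\delta_i\delta_j^\top+\delta_j\delta_i^\top$ for every forbidden pair $\{i,j\}$. Diagonal matrices $Z$ are solutions, because rescaling a spike creates no refractory violation. There are no others.

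\begin{lemma}\label{lem:sym}
For every matrix $Z$,
\[
\sum_{\{i,j\}\text{ forbidden}}|\Gamma_Z(B_{ij})|^2\ge\frac12\sum_{i\ne k}Z_{ik}^2 .
\]
\end{lemma}

\begin{proof}
Let $i=(n,t)$ and $k\ne i$. There is a position $j$ such that $\{i,j\}$ is forbidden and $(j,k)$ is allowed. If $\{i,k\}$ is forbidden, take $j=k$. Otherwise one of $(n,t\pm r_n)$ works, since $P>4r_n$. The entry $(j,k)$ of $\Gamma_Z(B_{ij})$ is then $Z_{ik}$ or $2Z_{ik}$. For a fixed ordered pair $(i,j)$, distinct $k$ give distinct entries, and each unordered pair is counted twice.
\end{proof}

The symmetries therefore form the space
\[
\cX=\{HZU^\top:\ Z\text{ diagonal}\}.
\]
The eigenvectors with nonzero eigenvalue of a generic element of $\cX$ are exactly the multiples of the atoms.

\subsection{Estimation from one recording}

\paragraph{Principle of the algorithm.}
The recording is neither periodic nor noiseless, and each $I_e$ shows only a part of the array. We estimate the equations that hold on each window $I_e$, translate them around an auxiliary cycle, and assemble them there.

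A form $F$ of degree $k\in\{1,2\}$ on $I_e$ is identified with a vector or a symmetric matrix. We test whether it vanishes on the signal through the linear map
\[
\cA_{e,k}F=\avg\,F(x^t)\,\big(x^t|_{I_e'}\big)^{\otimes k}.
\]
Its coefficients are averages of monomials $\prod_s(x^t_s)^{m_s}$ of degree $2k$. We define $\hat\cA_{e,k}$ by replacing each monomial with $\prod_s\sigma^{m_s}\mathrm{He}_{m_s}(y^t_s/\sigma)$, where $\mathrm{He}_m$ is the monic Hermite polynomial of degree $m$.

Fix a level $\alpha\in(0,1/3)$ and put
\[
\Lambda=\frac{\Delta L\log(E/\alpha)}{\gamma},\qquad
\eta=\frac{(1+\sigma)^4}{\sqrt T}+\nu,\qquad
\mu=\Lambda^{c_1}\eta,\qquad\theta=\Lambda^{-c_2},
\]
where $c_1,c_2$ are absolute constants chosen in the proof. For an operator $\cR$, let $\Top(\cR)$ be the orthogonal projector on its left singular vectors with singular value at least $\theta$.

\medskip\noindent\textbf{Algorithm 1.}
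\begin{enumerate}
\item \emph{Local equations.} Compute the $\hat\cA_{e,k}$. Let $R_{e,k}$ be the orthogonal projector on the right singular vectors of $\hat\cA_{e,k}$ with singular value at most $\mu$. From now on, time runs over $\Z_P$ with $P=6L+1$. For $s=(e,t)$, let $R_{s,k}$ be $R_{e,k}$ translated by $t$ and extended by zero.
\item \emph{Signal space.} Let $\cR_1$ map a family of vectors $(F_s)$ to $\sum_sR_{s,1}F_s$. Put $\hat\Pi=I-\Top(\cR_1)$.
\item \emph{Quadratic equations.} Let $\cR_2$ map a family of symmetric matrices $(F_s)$ to $\hat\Pi\big(\sum_sR_{s,2}F_s\big)\hat\Pi$. Put $\hat P_\cQ=\Top(\cR_2)$.
\item \emph{Symmetries.} Let $\cF$ consist of one orthonormal basis of the range of each $R_{s,2}$. For a square matrix $X$ indexed by samples, let
\[
\cL X=\Big(X-\hat\Pi X\hat\Pi,\ \big((I-\hat P_\cQ)[\hat\Pi(X^\top F+FX)\hat\Pi]\big)_{F\in\cF}\Big).
\]
Put $\hat P_\cX=I-\Top(\cL^\top)$.
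\item \emph{Atoms.} For each $e$, repeat $\lceil\log_2(2E/\alpha)\rceil$ times the following. Draw a standard Gaussian matrix $\Xi$ on $I_e\times I_e$, and skip it if $|\Xi|>3\,\#I_e$. Let $\hat X=\hat P_\cX\Xi$. Keep a unit eigenvector for each real eigenvalue $\lambda$ of $\hat X$ such that both $|\lambda|$ and the second smallest singular value of $\hat X-\lambda I$ are at least $\theta$.
\item \emph{Shapes.} Group two kept vectors when one is within $\kappa/2$ of a signed translate of the other. Take one vector in each group, translate its largest entry in absolute value to time $0$, and erase the entries farther than $2\ell$ from that one. Return these vectors as $\hat W$.
\end{enumerate}

\paragraph{Numerical complexity.}
Step 1 reads the recording once and updates at most $\Lambda^CE$ sums at each time step. Here and below, $C$ is an absolute constant unless stated otherwise. The remaining steps do not read the recording. They use singular value and eigenvalue decompositions of matrices of size at most $(\Lambda E)^C$, which we count as polynomial in that size.

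\paragraph{Comparison with similar approaches.}
Linear equations of windowed signals are the basis of subspace methods for blind identification \cite{moulines}. Quadratic equations have been used for sources with a constant modulus \cite{acma} or binary values \cite{jaffe}, and \cite{jaffe} allows dependent sources in an instantaneous mixture. Those equations prescribe the amplitudes, which are free here. Fitting polynomials to a union of subspaces goes back to generalized PCA \cite{gpca}, and the noise correction to adjusted least squares \cite{kukush}. Recovering a hidden basis from a Lie algebra of symmetries is an idea of Kayal \cite{kayal}; see \cite{chandra,liepca} for related methods with noisy data. What we add is the observation that refractoriness makes this algebra diagonal, and a stable passage from windows to the whole array. This passage needs an argument, because atoms are cut at the border of a window and $\cA_{e,k}$ need not have a spectral gap.

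\section{Mathematical results}

\subsection{Control of the excitation}

If amplitudes fluctuate independently, Assumption~\ref{as:exc} reduces to a count of pairs of spikes.

\begin{proposition}\label{prop:exc}
Let $S$ be any set of positions without forbidden pair. Suppose that, for every $e$ and every allowed pair $i,j\in J_e$, the translates of $i$ and $j$ by $t$ both belong to $S$ for a fraction at least $p$ of the times $t$. Let $a_j=m_j1_{j\in S}$, where the $m_j$ are i.i.d.\ in $[-1,1]$ and $\Var(m_j^2)>0$. There is $c>0$, depending only on the law of $m_j$, such that Assumption~\ref{as:exc} holds with $\gamma^2=cp/(\Delta L^3)$ with probability at least $1-\alpha$, as soon as $T\ge(\Delta L/(cp))^C\log(E/\alpha)$.
\end{proposition}

The proof is in Section~\ref{pf:exc}. Bernoulli variables $m_j$ are permitted, and describe binary spikes that sometimes fail. The set $S$ may come from any network, and most of its spikes may belong to synchronous volleys.

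\subsection{Control of the noise}

\begin{lemma}\label{lem:noise}
If $T\ge12L$ and $\nu\le1$, then with probability at least $1-\alpha/2$ we have $\|\hat\cA_{e,k}-\cA_{e,k}\|\le\Lambda^C\eta$ for all $e$ and $k$.
\end{lemma}

The proof is in Section~\ref{pf:noise}. Only the noise is averaged out, which is why no mixing property of the spike trains is needed.

\subsection{Theoretical properties of the estimator}

\begin{theorem}\label{thm:upper}
There are absolute constants $c_1,c_2,C$ such that the following holds. Let Assumptions~\ref{as:ref}, \ref{as:cond} and~\ref{as:exc} be satisfied, and suppose that $\Lambda^C\eta\le1$. Then, with probability at least $1-\alpha$, Algorithm~1 returns exactly $N$ shapes, and
\[
\err(\hat W,W)\le\Lambda^C\Big(\frac{(1+\sigma)^4}{\sqrt T}+\nu\Big).
\]
It performs at most $\Lambda^CET+(\Lambda E)^C$ operations.
\end{theorem}

The proof is in Section~\ref{pf:upper}. The factor $\Lambda$ is polynomial in $\Delta,\ell,r,1/\kappa,1/\gamma$ and logarithmic in $E,T,1/\alpha$. With the first five parameters fixed, a recording length polylogarithmic in $E$ is therefore enough. The subcriticality condition used in \cite{dflr} to split the array plays no role.

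The term $\nu$ covers drift. Suppose that the entries of the shapes change by at most $v$ per time step. We apply the theorem to the last $T$ time steps and to the current shapes, with $\nu=\Delta\ell v(T+\ell)$. The choice $T\asymp((1+\sigma)^4/v)^{2/3}$ tracks the shapes with error $\Lambda^C(1+\sigma)^{8/3}v^{1/3}$, and the sums of step 1 can be updated online.

The activations follow from the shapes. In the next statement, $a$ is expressed with the labels, signs and time origins of $\hat W$, and with shapes of unit norm.

\begin{corollary}\label{cor:act}
Assume the hypotheses of Theorem~\ref{thm:upper}, with $C$ large enough. From $\hat W$ one can compute a local linear filter $y\mapsto\hat a$ such that the following holds with probability at least $1-2\alpha$.
\begin{enumerate}
\item If all nonzero $|a_j|$ are at least $a_{\min}\ge\Lambda^C\eta+3\sigma\kappa^{-1}\sqrt{\log(4ET/\alpha)}$, then $|\hat a_j|>a_{\min}/2$ exactly when $a_j\ne0$, for all $j$ with time in $[\Lambda^C,T-\Lambda^C]$.
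\item Without any condition on $a_{\min}$, the bias-corrected empirical correlations of $\hat a$ estimate $\avg\,a_{n,t}a_{m,t+\tau}$ within $\Lambda^C\eta$, for all neurons $n,m$ and all $|\tau|\le L$.
\end{enumerate}
\end{corollary}

Synchronization can thus be measured even when the noise hides every individual spike.

\subsection{The threshold at one neuron per electrode}

In this subsection $b=0$, all $r_n$ are equal to $r$, and every neuron is within range of every electrode. The radius $L$ in Assumption~\ref{as:exc} is now arbitrary. For $N\ge2$ and $\ell\ge2$, define
\[
k^*=\begin{cases}4&\text{if }N\le E,\\[2pt]
2+\Big\lfloor\dfrac{N(\ell-1)}{2r+1}\Big\rfloor&\text{if }N>E.\end{cases}
\]

\begin{theorem}\label{thm:lower}
For almost every $W\in\mathbb R^{NE\ell}$, there is $c>0$ with the following property. Let $\sigma\ge2$, $L\ge r$ and $T\ge(L+\log\sigma)^3/c$, and put
\[
\varepsilon=c\min\big(1,\sigma^{k^*}/\sqrt T\big).
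\]
There is $W'$ with $|W'-W|\le\varepsilon$ such that every estimator has error at least $c\varepsilon$, with probability at least $1/3$, for one of $W,W'$ and some activations satisfying Assumptions~\ref{as:ref} and~\ref{as:exc} with $\gamma=c(L+\log\sigma)^{-2}$. These activations take values in $\{0,1\}$ if $N>E$, and in $\{0,\pm1\}$ otherwise.
\end{theorem}

The proof is in Section~\ref{pf:lower}. It uses moment matching, as in the lower bounds for multi-reference alignment \cite{bnr}.

For $N\le E$, the operators attached to $W$ and $W'$ have the same singular values. With $L$ given by \eqref{eq:L}, Theorems~\ref{thm:upper} and~\ref{thm:lower} then match in $\sigma$ and $T$, up to logarithmic factors. For $N>E$ and $r=\ell$, we have $2k^*\ge2N/5$, and $2k^*$ is about $N$ for long shapes. So no bound on the recording length can be a polynomial of fixed degree in $\sigma$. For example, take $E=64$ and $\ell=r=30$, and fix a small accuracy. With $64$ neurons, a length of order $\sigma^8$ suffices, up to logarithms. With $65$ neurons, a length of order $\sigma^{64}$ is necessary.

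\section{Proofs}

In Sections~\ref{pf:noise} to~\ref{pf:cor}, $A\lesssim B$ means that $A\le\Lambda^CB$ for an absolute constant $C$. In particular $1/\kappa$, $\log T$, $|x_s|$ and the number of samples or positions in a ball of radius $3L$ are all $\lesssim1$.

\subsection{Proof of Proposition~\ref{prop:exc}}\label{pf:exc}

Let $M=M^\circ$ and $q=\mathbb E\avg((a^t)^\top Ma^t)^2$. For each $t$, we use the orthogonal (Hoeffding) decomposition of this quadratic form in the independent amplitudes.

If $i\ne j$ are both occupied, the component attached to $\{i,j\}$ has variance $4M_{ij}^2\Var(m)^2$. Hence $\sum_{i\ne j}M_{ij}^2\le q/(2p\Var(m)^2)$. If $i$ is occupied, the component attached to $\{i\}$ has variance
\[
\Var(M_{ii}m^2+\beta m)\ge\tfrac12M_{ii}^2\Var(m^2)-\beta^2,\qquad\text{where }\beta^2\le4\,\#J_e\sum_{j\ne i}M_{ij}^2 .
\]
Thus $M_{ii}^2\Var(m^2)\le2q/p+8\,\#J_e\sum_{j\ne i}M_{ij}^2$. Summing over $i$ gives $q\ge cp|M|^2/\#J_e$, and $\#J_e\le C\Delta L^3$. Similarly, $\mathbb E\avg(v^\top a^t)^2\ge p\Var(m)|v|^2$.

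The coefficients of the two empirical forms are averages of bounded terms, which are independent along each residue class of $t$ modulo $4L+1$. Hoeffding's inequality on each class, and a union bound over the classes and the at most $E(\Delta L)^C$ coefficients, conclude the proof. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{pf:noise}

The expectation of a Hermite product is $\prod_s(x_s+b_s)^{m_s}$, which differs from the target monomial by $\lesssim\nu$. Its second moment is $\lesssim(1+\sigma)^8$, and products taken more than $6L$ time steps apart are independent. The centered average $Y$ therefore satisfies $\|Y\|_{L^2}\lesssim(1+\sigma)^4/\sqrt T$.

Since $Y$ is a Gaussian polynomial of degree at most $4$, hypercontractivity \cite[Theorem 5.10]{janson} gives $\|Y\|_{L^q}\le q^2\|Y\|_{L^2}$ for $q\ge2$. So $|Y|\le3q^2\|Y\|_{L^2}$ outside an event of probability $3^{-q}$. There are $\lesssim E$ monomials, and a union bound with some $q\lesssim1$ proves the lemma. \qed

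\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

The hypothesis implies $T\ge12L$ and $\nu\le1$. We work on the event of Lemma~\ref{lem:noise}.

The exponents hidden in $\lesssim$ will not depend on $c_1$. We first fix $c_2$ so that $\theta$ is small compared with finitely many negative powers of $\Lambda$ met below, none of which involves $\theta$ or $\mu$. We then take $c_1$ so large that all terms $\lesssim\eta/\mu$ are as small as needed. Finally, we take $C$ in the statement so large that the same holds for all terms $\lesssim\mu$. Note that $1/T\le\eta\le\mu\le1$.

\paragraph{Step 1: a local inverse.}
On the line as well as on the cycle, let
\[
\tilde U=H\sum_{m<K}(I-G)^m ,
\]
with columns $\tilde u_j$. The periodic operator $H$ also has its singular values in $[\kappa,1]$, since they are those of the transfer matrix at the $P$-th roots of unity. In both settings,
\begin{equation}\label{eq:inv}
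H^\top\tilde U=I-(I-G)^K,\qquad\|(I-G)^K\|\le1/T,\qquad\|\tilde U-U\|\le1/(\kappa T).
\end{equation}
An atom $h_j$ is supported within distance $\ell$ of $j$, and $G$ has range at most $2\ell$. Hence $\tilde u_j$ is supported within distance $(2K-1)\ell$ of $j$.

\paragraph{Step 2: local equations.}
Let $F$ be a form on $I_e$ with $|F|\le1$. Put $\cB F=H^\top F$ in degree $1$, and $\cB F=(H^\top FH)^\circ$ in degree $2$. We claim that
\begin{equation}\label{eq:twosided}
|\cA_{e,k}F|\lesssim|\cB F|\lesssim|\cA_{e,k}F|+1/T .
\end{equation}
The form $q=\cB F$ is supported on $J_e$, and $F(x^t)=q(a^t)$ by Assumption~\ref{as:ref}. This gives the first inequality.

For the second, let $F'(x)=q(\tilde U^\top x)$. This is a form on $I_e'$ with $|F'|\lesssim|q|$. Each row of $(I-G)^K$ has norm at most $1/T$ and $\lesssim1$ nonzero entries, so $|F'(x^t)-q(a^t)|\lesssim|q|/T$. By Assumption~\ref{as:exc},
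\[
\gamma^2|q|^2\le\avg\,q(a^t)^2\le\langle\cA_{e,k}F,F'\rangle+\Lambda^C|q|^2/T .
\]
Dividing by $|q|\le1$ proves \eqref{eq:twosided}.

For forms supported on $I_e$, the map $\cB$ is the same on the line and on the cycle, because $P-4L>r+\ell$. We stay on the cycle from now on. By \eqref{eq:twosided}, Lemma~\ref{lem:noise} and translation invariance,
\begin{equation}\label{eq:sound}
\|\cB R_{s,k}\|\lesssim\mu .
\end{equation}
Conversely, let $F$ be supported within distance $L$ of $s$, with $|F|\lesssim1$ and $|\cB F|\lesssim1/T$. After translating $s$ to time $0$, we have $\mu|F-R_{e,k}F|\le|\hat\cA_{e,k}F|\lesssim\eta$. Therefore
\begin{equation}\label{eq:complete}
|F-R_{s,k}F|\lesssim\eta/\mu .
\end{equation}
By \eqref{eq:inv}, this applies to two families.
\begin{itemize}
\item In degree $1$, it applies to $\phi_s=\delta_s-\tilde UH^\top\delta_s$.
\item In degree $2$, it applies to $\psi_{ij}=\tilde UB_{ij}\tilde U^\top$ for each forbidden pair. Here $s=s(i,j)$ is any sample within distance $1$ of $i$ and at the same time. Such a sample exists because $h_i\ne0$. We write $F_{ij}=R_{s(i,j),2}\psi_{ij}$.
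\end{itemize}

We shall use repeatedly the following bounds. Consider a family of vectors or matrices $f_m$, each attached to a sample and supported within distance $2L$ of it, with $\lesssim1$ members per sample. Each coordinate belongs to $\lesssim1$ supports. Hence, the second bound being for matrices,
\begin{equation}\label{eq:local}
\Big|\sum_mf_m\Big|^2\lesssim\sum_m|f_m|^2,\qquad
\sum_m|f_mX|^2\lesssim|X|^2\max_m|f_m|^2 .
\end{equation}
These bounds keep the errors from growing with $E$.

\paragraph{Step 3: global equations.}
Let $\cR$ be an operator and $\cU$ a subspace of its target, with orthogonal projector $P_\cU$. Suppose that
\begin{itemize}
\item[(i)] $\|(I-P_\cU)\cR\|\lesssim\mu$;
\item[(ii)] every $f\in\cU$ satisfies $|\cR g-f|\le|f|/2$ for some $g$ with $|g|\lesssim|f|$.
\end{itemize}
Then $\|\Top(\cR)-P_\cU\|\lesssim\mu$. Indeed, (ii) gives $\langle\cR^\top f,g\rangle\ge|f|^2/2$, so that $|\cR^\top f|\ge\theta|f|$ on $\cU$. Together with (i) and the min-max principle, this shows that $\Top(\cR)$ has rank $\dim\cU$. A unit vector in its range equals $\cR g$ with $|g|\le1/\theta$, so it is at distance $\lesssim\mu$ from $\cU$. For subspaces of equal dimension, this bounds the distance between the projectors.

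We apply this first to $\cR_1$ and $\cU=\ker H^\top$. Since $|\Pi f|\le|H^\top f|/\kappa$, condition (i) follows from \eqref{eq:sound} and \eqref{eq:local}. For $f\in\cU$ we have $f=\sum_sf_s\phi_s$, and (ii) holds with $g=(f_s\phi_s)_s$ by \eqref{eq:complete} and \eqref{eq:local}. Hence $\|\hat\Pi-\Pi\|\lesssim\mu$.

We apply it next to $\cR_2$ and $\cU=\cQ$. Replacing $\hat\Pi$ by $\Pi$ changes $\cR_2$ by $\lesssim\mu$. The matrix $\Pi F\Pi=U(H^\top FH)U^\top$ is within $\kappa^{-2}|\cB F|$ of $\cQ$, so (i) follows as before. For $f=UMU^\top\in\cQ$, let $g_s$ be the sum of the $M_{ij}\psi_{ij}$ over the forbidden pairs with $s(i,j)=s$. Then $|g|\lesssim|M|\le|f|$ and $\sum_sg_s=\tilde UM\tilde U^\top$. Condition (ii) follows from \eqref{eq:inv}, \eqref{eq:complete} and \eqref{eq:local}. Hence $\|\hat P_\cQ-P_\cQ\|\lesssim\mu$.

\paragraph{Step 4: symmetries.}
Let $\cL_0$ be defined like $\cL$, with the same family $\cF$ but with the exact projectors $\Pi$ and $P_\cQ$. By \eqref{eq:local}, $\|\cL_0\|\lesssim1$ and $\|\cL-\cL_0\|\lesssim\mu$. Write $M_F=H^\top FH$. For $X=HZU^\top$, we have
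\[
\Pi(X^\top F+FX)\Pi=U(Z^\top M_F+M_FZ)U^\top .
\]
The singular values of $U$ lie in $[1,1/\kappa]$, so
\begin{equation}\label{eq:L0}
\sum_{F\in\cF}|\Gamma_Z(M_F)|^2\le|\cL_0X|^2\le\kappa^{-4}\sum_{F\in\cF}|\Gamma_Z(M_F)|^2 .
\end{equation}

If $Z$ is diagonal, then $\Gamma_Z(M_F)=ZM_F^\circ+M_F^\circ Z$. By \eqref{eq:sound} and \eqref{eq:local}, $|\cL_0X|\lesssim\mu|X|$ on $\cX$.

Suppose now that $Z$ has zero diagonal. By \eqref{eq:inv} and \eqref{eq:complete}, $H^\top F_{ij}H$ differs from $B_{ij}$ by a matrix of norm $\lesssim\eta/\mu$, supported within distance $2L$ of $s(i,j)$. Moreover, $F_{ij}$ is a combination with coefficients $\lesssim1$ of the $\lesssim1$ elements of $\cF$ attached to $s(i,j)$, and each sample serves $\lesssim1$ pairs. Lemma~\ref{lem:sym}, \eqref{eq:local} and \eqref{eq:L0} give
\[
|Z|^2\le2\sum_{\{i,j\}}|\Gamma_Z(B_{ij})|^2\lesssim|\cL_0X|^2+(\eta/\mu)^2|Z|^2 .
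\]
The last term is absorbed by the choice of $c_1$, and $|Z|\lesssim|\cL_0X|$.

A general $X$ is the sum of three terms: $X-\Pi X\Pi$, whose norm is at most $|\cL_0X|$, and the two matrices $HZU^\top$ given by the diagonal and off-diagonal parts of $U^\top XH$. Combining the bounds above,
\[
\operatorname{dist}(X,\cX)\lesssim|\cL_0X|+\mu|X| .
\]
It follows that $|\cL X|\ge\theta|X|$ on $\cX^\perp$, while $|\cL X|\lesssim\mu|X|$ on $\cX$. So $\cL$ has exactly $\dim\cX$ singular values below $\theta$, and these are $\lesssim\mu$. Applying the last display on the span of the corresponding singular vectors yields $\|\hat P_\cX-P_\cX\|\lesssim\mu$.

\paragraph{Step 5: every kept vector is close to an atom.}
Consider a draw $\Xi$ that is not skipped, and write $X=P_\cX\Xi=H\operatorname{diag}(z)U^\top$. Then $|z|\lesssim1$ and $\|\hat X-X\|\lesssim\mu$. Let $V$ consist of the columns of $H$ and an orthonormal basis of $\ker H^\top$. Its singular values lie in $[\kappa,1]$, and $X=VDV^{-1}$ with $D=\operatorname{diag}(z,0)$.

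Let $v$ be kept, with eigenvalue $\lambda$. The second smallest singular value of $X-\lambda I$ is at least $\theta/2$. Hence all diagonal entries of $D-\lambda I$, except possibly one, have modulus at least $\kappa\theta/2$. Since $|(D-\lambda I)V^{-1}v|\lesssim\mu$, the vector $V^{-1}v$ is at distance $\lesssim\mu$ from the axis of the exceptional entry. The corresponding eigenvalue of $X$ is at distance $\lesssim\mu$ from $\lambda$, so it is not zero. Thus $v$ is at distance $\lesssim\mu$ from some $\pm h_j/|h_j|$.

\paragraph{Step 6: every neuron is found.}
Fix $j=(n,0)$ and an electrode $e$ within distance $1$ of $n$. Suppose that $z_j$ is at distance at least $4\theta/\kappa$ from $0$ and from all other $z_i$. By the Bauer--Fike theorem \cite{stewart}, the eigenvalues of every matrix on the segment from $X$ to $\hat X$ lie within $\|\hat X-X\|/\kappa$ of those of $X$. By continuity, exactly one eigenvalue $\lambda$ of $\hat X$ is that close to $z_j$, and it is therefore real. Both $|\lambda|$ and the second smallest singular value of $\hat X-\lambda I$ exceed $\theta$. Its eigenvector is kept, and it is close to $\pm h_j/|h_j|$ by Step~5.

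It remains to bound the probability of this separation. The matrix $Y=h_j\tilde u_j^\top$ is supported on $I_e\times I_e$, satisfies $1/2\le|Y|\le1/\kappa$, and is at distance $\lesssim1/T$ from $H\delta_j\delta_j^\top U^\top\in\cX$. Write $\Xi=gY/|Y|+\Xi'$, with $g$ standard Gaussian and independent of the orthogonal part $\Xi'$. If $\Xi$ is not skipped, then $|g|,|\Xi'|\le3\,\#I_e$, and
\[
z=z'+\frac{g}{|Y|}\,\delta_j
\]
up to an error $\lesssim1/T$. Here $z'$ depends only on $\Xi'$, and $|z'|\lesssim1$.

At most $|z'|^2\theta^{-2/3}$ entries of $z'$ exceed $\theta^{1/3}$ in modulus. So the $(5\theta/\kappa)$-neighbourhood of $\{0\}\cup\{z'_i\}$ has length $\lesssim\theta^{1/3}$. The density of $g/|Y|$ is $\lesssim1$. By the choice of $c_2$, the probability that $\Xi$ is not skipped and $z_j$ is not separated is at most $1/4$. By Markov's inequality, $\Xi$ is skipped with probability at most $1/9$.

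Each draw at $e$ thus finds neuron $n$ with probability at least $1/2$. As $N\le E$, all neurons are found with probability at least $1-\alpha/2$.

\paragraph{Step 7: output.}
By Assumption~\ref{as:cond}, distinct vectors $\pm h_j/|h_j|$ are at least $\kappa$ apart. The groups formed by the algorithm therefore correspond exactly to the neurons. A normalized atom has an entry of modulus at least $(\Delta\ell)^{-1/2}$, so the largest entry of a kept vector lies in the support of its atom. The erased entries are then outside this support, and erasing them does not increase the error. We obtain $\err(\hat W,W)\lesssim\mu=\Lambda^{c_1}\eta$. The operations were counted after Algorithm~1. \qed

\subsection{Proof of Corollary~\ref{cor:act}}\label{pf:cor}

After normalization, $H$ has singular values in $[\kappa,1/\kappa]$. The operator $\hat H$ built from $\hat W$ satisfies $\|\hat H-H\|\lesssim\eta$, by Theorem~\ref{thm:upper} and \eqref{eq:local}. Let
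\[
V=\beta H\sum_{m<K'}(I-\beta H^\top H)^m,\qquad\beta=\kappa^2/4,\quad K'=\lceil4\kappa^{-4}\log T\rceil,
\]
and define $\hat V$ from $\hat H$ in the same way. Their columns $v_j,\hat v_j$ have supports of radius $\lesssim1$. We have $\|V\|\le1/\kappa$ and $\|V^\top H-I\|\le1/T$. Since the matrices raised to the power $m$ are contractions, $\|\hat V-V\|\lesssim\eta$. We put $\hat a=\hat V^\top y$.

In the first case $\sigma\le1$, because $a_{\min}\le1$. With probability at least $1-3\alpha/4$, all $|\xi_s|$ are $\lesssim1$ and all $|v_j^\top\xi|$ are at most $\sigma\kappa^{-1}\sqrt{2\log(4ET/\alpha)}$. On this event $|\hat a_j-a_j-v_j^\top\xi|\lesssim\eta$, so $|\hat a_j-a_j|<a_{\min}/2$.

For the second claim, we average $\hat a_{n,t}\hat a_{m,t+\tau}-\sigma^2\hat v_{n,0}^\top\hat v_{m,\tau}$ over the times where it is defined, which omits $\lesssim1$ times. This average is a combination of Hermite-corrected second moments of $y$, with coefficients $\hat v_{n,0}\otimes\hat v_{m,\tau}$. In all, $\lesssim E^2$ moments are involved. By the proof of Lemma~\ref{lem:noise}, each has error $\lesssim\eta$, simultaneously, with probability at least $1-\alpha/4$. Replacing them by the moments of $x$, and $\hat V$ by $V$, proves the claim. \qed

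\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

In this proof, $C$ may depend on $W$ and $r$, but not on $\sigma,L,T$ or $c$. A \emph{configuration} is a finite set $S$ of positions without forbidden pair, and $x_S=\sum_{j\in S}h_j$. In Step~2 the spikes also carry signs. For a finitely supported signed measure $\pi$ on configurations, let $\mom_k(\pi)=\int x_S^{\otimes k}\,d\pi(S)$. We write $\mom_k'$ for the same quantity computed with $W'$.

\paragraph{Step 1: reduction to one block.}
Let $\pi_0$ be uniform on the configurations made of one position at time $0$ and at most one other position, at a time in $[0,4L]$. It is enough to find $W'$ with $|W'-W|\le\varepsilon$, and probability measures $\pi,\pi'$, such that:
\begin{itemize}
\item[(a)] the normalized shapes of $W'$ have error at least $\varepsilon/C$ with respect to $W$;
\item[(b)] both measures dominate $\pi_0/8$ and give mass at least $1/4$ to $\emptyset$;
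\item[(c)] their configurations lie within $C(L+\log\sigma)$ of time $0$;
\item[(d)] $\sum_{k\ge1}|\mom_k(\pi)-\mom_k'(\pi')|^2/(k!\,\sigma^{2k})\le C\varepsilon^2\sigma^{-2k^*}$.
\end{itemize}
Indeed, cut $[1,T]$ into blocks of length $C(L+\log\sigma)$, leaving any remainder silent. In each block place an independent configuration, with silent margins longer than $8L+\ell$. Use $(W,\pi)$ under one hypothesis and $(W',\pi')$ under the other.

Let $f,f'$ be the two densities of the observations in a block, and $\varphi$ the density of the noise. We have
\[
\int\frac{\varphi(y-x)\,\varphi(y-x')}{\varphi(y)}\,dy=\exp(x^\top x'/\sigma^2).
\]
Expanding the exponential shows that $\int(f-f')^2/\varphi$ is the sum in (d). Since $f\ge\varphi/4$, the $\chi^2$ divergence of $f'$ from $f$ is at most four times this sum. The Kullback--Leibler divergence between the two recordings is therefore at most $CT\varepsilon^2\sigma^{-2k^*}\le Cc^2$. For small $c$, their total variation distance is at most $1/10$. By (a) and the triangle inequality, every estimator has error at least $\varepsilon/(2C)$ with probability at least $0.45$ under one of the hypotheses.

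We now check Assumption~\ref{as:exc}. The support of $\pi_0$ has at most $CL$ elements. By (b), the lower bound on $T$ and Chernoff's inequality, with probability at least $0.95$ each of them occurs in at least $T/(CL(L+\log\sigma))$ blocks. On this event, $a^t|_{J_e}$ takes each value $\delta_i$, and each value $\delta_i+\delta_j$ with $i\ne j$ allowed, for a fraction at least $1/(CL(L+\log\sigma))$ of the times. For $M=M^\circ$,
\[
|M|^2\le CL\Big(\sum_iM_{ii}^2+\sum_{i\ne j\text{ allowed}}(M_{ii}+M_{jj}+2M_{ij})^2\Big).
\]
So Assumption~\ref{as:exc} holds with the announced $\gamma$. Some deterministic $a$ in this event then gives an error probability of at least $0.4$.

\paragraph{Step 2: the case $N\le E$.}
Let $W'$ be obtained by rotating the pair $(w_1,w_2)$ by the angle $\varepsilon/|W|$. This leaves the singular values of $H$ unchanged. For almost every $W$, the shapes $w_1,w_2$ are linearly independent. The direction of $w_1$ then moves by an amount of order $\varepsilon$. The normalized signed atoms form a discrete set, so (a) holds for small $c$.

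Let $\pi=\pi'$ be the empty configuration with probability $1/2$, and otherwise a draw from $\pi_0$ with independent uniform signs. Odd moments vanish. The covariance of the activations is diagonal and is the same for neurons $1$ and $2$, so the second moments agree. For $k\ge4$, the moments differ by at most $\varepsilon C^k$. This gives (d).

\medskip
From now on $N>E$, and we put $d=k^*-1$. Thus $(d-1)(2r+1)\le N(\ell-1)$.

\paragraph{Step 3: the atoms still span after erasures.}
The following lemma is a variant of the superregularity arguments used for convolutional codes \cite{almeida}.

\begin{lemma}\label{lem:erase}
Let $N>E$. For almost every $W$, there is $C$ such that the following holds. For every sample $s$ and every set $D$ of at most $N(\ell-1)$ positions, we can write $\delta_s=\sum_{j\notin D}\beta_jh_j$ with $\sum|\beta_j|\le C$, using only positions within distance $C$ of $s$.
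\end{lemma}

\begin{proof}
Choose a time interval $I$ containing the time of $s$, of length at least $8N\ell$, whose endpoints are more than $4N\ell$ away from all times in $D$. Its length can be bounded in terms of $N$ and $\ell$. Consider the submatrix of $H$ whose rows are the samples with time in $I$, and whose columns are the positions $(n,t)\notin D$ with $[t,t+\ell-1]\subset I$. Say that the row $(e,t')$ and the column $(n,t)$ are adjacent if $0\le t'-t<\ell$.

We first match all rows to distinct adjacent columns. The neighbourhoods are time intervals that move monotonically with the row. So it suffices to check Hall's condition for the $Em$ rows in a subinterval of length $m$. There are three cases.
\begin{itemize}
\item If their neighbourhood is not cut by an end of $I$, it contains at least $N(m+\ell-1)-\#D\ge Nm$ columns.
\item If $m\ge2N\ell$, it contains at least $N(m-\ell+1)-\#D\ge(N-1)m$ columns.
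\item Otherwise it is cut by exactly one end. It then covers at least $m$ times and avoids $D$, so it contains at least $Nm$ columns.
\end{itemize}
Each count is at least $Em$, and the matching exists.

The minor on the matched columns is a polynomial in $W$. We show that it is not identically zero. Give the row $(e,t')$ the abscissa $u=t'+e/(E+1)$ and the column $(n,t)$ the abscissa $v=t+n/(N+1)$. Evaluate the minor at
\[
w_{n,e}(\tau)=\zeta^{(\tau+e/(E+1)-n/(N+1))^2},\qquad\zeta>0 .
\]
Adjacent pairs then have entry $\zeta^{(u-v)^2}$, and other pairs have entry $0$. Uncrossing two matched pairs preserves adjacency, so the increasing bijection uses only adjacent pairs. It is the unique bijection minimizing $\sum(u-v)^2$. Its term dominates the determinant as $\zeta\to0$.

Up to translation, only finitely many submatrices occur. For almost every $W$, all of them have full row rank, which proves the lemma.
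\end{proof}

\paragraph{Step 4: configurations realize all moments up to order $d$.}
Let $1\le k\le d$ and let $s_1,\dots,s_k$ be samples. We claim that there is a signed measure $\rho$ of total variation at most $C$ such that $\mom_k(\rho)$ is the symmetrization of $\delta_{s_1}\otimes\dots\otimes\delta_{s_k}$, and $\mom_{k'}(\rho)=0$ for all other $k'\in[1,d]$. Moreover, its configurations have at most $d$ positions, each within distance $C$ of some $s_i$.

To see this, expand $\delta_{s_1}$ by Lemma~\ref{lem:erase}. In each term, expand $\delta_{s_2}$ while avoiding the position already used and all those forming a forbidden pair with it, and continue in this way. At most $(d-1)(2r+1)$ positions ever have to be avoided. So $\delta_{s_1}\otimes\dots\otimes\delta_{s_k}$ is a combination, with bounded sum of absolute coefficients, of tensors $h_{j_1}\otimes\dots\otimes h_{j_k}$ for which $S=\{j_1,\dots,j_k\}$ is a configuration of size $k$.

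The signed measure $\sum_{S'\subset S}(-1)^{k-\#S'}\delta_{S'}$ has zero moments below order $k$. Its moment of order $k$ is $k!$ times the symmetrization of $h_{j_1}\otimes\dots\otimes h_{j_k}$. This proves the claim for $k=d$. For $k<d$, the unwanted moments of orders $k+1,\dots,d$ have boundedly many nonzero entries, all bounded and located near the $s_i$. We cancel them by downward induction on $k$.

\paragraph{Step 5: compensating a change of shape.}
Obtain $W'$ by adding to $w_1$ an orthogonal vector of norm $\varepsilon$. Then (a) holds as in Step~2. Let $S$ be a configuration with at most $\max(d,2)$ positions. For $k\le d$, the symmetric tensor $\mom_k'(\delta_S)-\mom_k(\delta_S)$ has at most $C$ nonzero entries, each at most $C\varepsilon$ in modulus. By Step~4, there is a signed measure $\Phi\delta_S$ of total variation at most $C\varepsilon$ such that
\[
\mom_k'(\delta_S)=\mom_k(\delta_S)+\mom_k(\Phi\delta_S),\qquad1\le k\le d .
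\]
It is carried by configurations of at most $d$ positions within distance $C$ of $S$. We extend $\Phi$ linearly, and take $c$ so small that $C\varepsilon\le1/4$.

The negative part of this correction is moved to the other hypothesis, where it is corrected in turn. Put $\lambda_0=\pi_0/2$ and $\lambda_{i+1}=(\Phi\lambda_i)^-$. With $m=1+\lceil(d+1)\log_4\sigma\rceil$, let
\[
\pi=\lambda_0+\sum_{i=0}^{m-1}(\Phi\lambda_i)^+,\qquad\pi'=\sum_{i=0}^{m-1}\lambda_i .
\]
Both measures are nonnegative, with mass at most $2/3$. We put the remaining mass on $\emptyset$, which changes no moment. Properties (b) and (c) hold.

For $k\le d$, we have $\mom_k'(\lambda_i)=\mom_k(\lambda_i)+\mom_k((\Phi\lambda_i)^+)-\mom_k(\lambda_{i+1})$. Summing over $i$ gives
\[
|\mom_k(\pi)-\mom_k'(\pi')|=|\mom_k(\lambda_m)|\le C\varepsilon\,4^{-(m-1)}\le C\varepsilon\,\sigma^{-d-1}.
\]
For $k>d$, the difference is at most $\varepsilon C^k$. Indeed, all signals have norm at most $C$, changing $W$ into $W'$ moves them by at most $C\varepsilon$, and outside $\emptyset$ both measures differ from $\lambda_0$ by a mass at most $C\varepsilon$. Since $d+1=k^*$, property (d) follows. \qed

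\section{Conclusion}

With at least as many electrodes as neurons and well-conditioned shapes, the refractory period makes it possible to learn the shapes from the raw recording, without a model for the interactions between neurons. The algorithm reads the data once, can follow drifting shapes, and has the optimal dependence on the recording length and on large noise levels, up to logarithms. With more neurons than electrodes, synchronization makes the same task superpolynomially expensive for every estimator. This gives a statistical reason to prefer dense arrays when synchronization is the object of study.

Several questions remain. The exponent $C$ has not been optimized, and we have not tested the algorithm numerically. Assumption~\ref{as:cond} excludes shapes whose transfer matrix loses rank at some frequency, and the law of the noise is taken as known. For $N>E$ we have proved only a lower bound, and the exact exponent of $\sigma$ is open.

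\end{document}
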